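# Sharp mixing time comparisons for Ideal Slice Sampling and Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ideal Slice Sampling is known to dominate, in Dirichlet form, every Metropolis algorithm with a positive symmetric proposal. We determine how much of this ordering survives for worst-case total variation mixing times. On any target, if a Metropolis algorithm with a symmetric proposal mixes in $n$ steps, then Ideal Slice Sampling mixes in $O(n^2/\log n)$ steps. Examples with positive proposals attain this order. The sharp order is $n^{3/2}$ when the logarithm of the slice height has a unimodal stationary density, and $n\log n$ for log-concave targets, where a truncated standard Gaussian attains it. For general Hybrid Slice Samplers no bound in terms of $n$ alone holds. For these we prove warm-start bounds with an extra factor that is at most doubly logarithmic in the warmness and cannot be removed.

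## 1 Introduction

Slice sampling is a Markov chain Monte Carlo method for distributions of the form
$$\pi(\mathrm dx)=\varpi(x)\,\nu(\mathrm dx),$$
where $\nu$ is a $\sigma$-finite reference measure on $(\mathsf G,\mathcal G)$ and $\varpi\colon\mathsf G\to(0,\infty)$. The algorithms below are unaffected by rescaling $\varpi$, so we take $\nu(\varpi)=1$. Write $\mathsf G(t):=\{\varpi>t\}$ for the slice at height $t$, and $\nu_t$ for the normalized restriction of $\nu$ to it.

> **Algorithm 1** (one transition from $x$)
> 1. Draw a height $t$ uniformly from $(0,\varpi(x))$.
> 2. *Ideal version $U$:* draw $y\sim\nu_t$. *Hybrid version $H$:* draw $y\sim H_t(x,\cdot)$, for a $\nu_t$-invariant kernel $H_t$.
> 3. Return $y$.

Power, Rudolf, Sprungk and Wang [13] prove that $U$ dominates $H$ in Dirichlet form whenever the $H_t$ are reversible and positive. They also show that every Metropolis kernel $M$ with a *symmetric*, that is $\nu$-reversible, proposal is a Hybrid Slice Sampler. Thus $U$ dominates all such kernels with positive proposals, and can be read as a speed limit for them.

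We ask how far this conclusion can be strengthened, from Dirichlet forms to the worst-case total variation mixing time $\tau$. A Metropolis algorithm turns out to be able to mix almost quadratically faster than the ideal sampler that dominates it, and no faster. With $n=\tau(M)$, the answer is as follows.

| Class of targets | Largest possible order of $\tau(U)$ |
|---|---|
| arbitrary | $n^2/\log n$ |
| unimodal stationary density of the log-height | $n^{3/2}$ |
| log-concave, with $\nu$ the Lebesgue measure | $n\log n$ |

The upper bounds have universal constants and hold for every symmetric proposal. The matching examples use positive proposals. The last of them is the standard Gaussian restricted to the ball of radius $2\sqrt d$ in $\mathbb R^d$. There $U$ needs order $d\log d$ steps, while the best Metropolis algorithm needs order $d$.

The gap arises because $U$ remembers only the value $\varpi(x)$. On its way from an atypical value to a typical one, it is delayed at every slow range of heights in between. A proposal can instead keep the chain in a thin subset of the space that bypasses these delays. Our proposals are tailored to the target. They serve to establish lower bounds and are not offered as practical algorithms.

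*Outline:* Section 2 fixes notation for mixing times. Section 3 states and proves the comparison theorem, which also covers warm starts and general Hybrid Slice Samplers. Section 4 constructs the matching examples. The appendix proves an auxiliary estimate for $U$.

### 1.1 Related work

Mira and Tierney [10] showed that slice sampling dominates the Independent Metropolis algorithm in the Peskun order. Comparisons of ideal and hybrid samplers through spectral gaps and Dirichlet forms appear in [6, 13, 15, 17]. For positive reversible $H_t$ and a start $\mu\le W\pi$, these imply that $U$ mixes in $O(\tau(H)\log(2W))$ steps. This diverges as $W\to\infty$, whereas our bounds for Metropolis kernels are uniform in $W$. Quantitative bounds for $U$ itself, under conditions on the volumes of the slices, are given in [11, 16].

It is known that comparable Dirichlet forms need not give comparable mixing times. Ding and Peres [3] and Hermon and Peres [4] showed this for random walks on graphs of bounded degree. Closest in spirit to our examples is the result of [4] that lumping states can increase the order of the mixing time, since $U$ in effect lumps together all states of equal density. The upper bounds in those papers use the number of vertices, which has no counterpart here.

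We borrow several standard ideas. Proposition 8 is an analogue for $U$ of the hitting time description of mixing for birth and death chains [1]. Proposition 9(a) bounds the quantity familiar from Hardy-type criteria [9], using the forward–backward martingale decomposition of Lyons and Zheng [8]. Proposition 9(c) uses exponential weights in the manner of Davies [2].

## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. Let $\|\mu-\pi\|_{\rm tv}:=\sup_A|\mu(A)-\pi(A)|$ and $\operatorname{osc}f:=\sup f-\inf f$. A reversible kernel is *positive* if its operator on $\mathrm L^2$ is positive semi-definite.

**Definition 1.** For $W\in[1,\infty)$, a probability measure $\mu$ is *$W$-warm* if $\mu\le W\pi$. Every probability measure is $\infty$-warm, and $1/\infty:=0$. For a $\pi$-invariant kernel $P$, set
$$\tau_W(P):=\inf\{n\ge1:\ \|\mu P^n-\pi\|_{\rm tv}\le1/4\text{ for all $W$-warm }\mu\},\qquad \tau(P):=\tau_\infty(P).$$

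The examples use the following standard fact.

**Lemma 2.** Let $P$ be a finite irreducible chain, reversible w.r.t. $p$, with $P(v,v)\ge1/2$ for all $v$. Suppose that the expected hitting time of a state $o$ is at most $\theta$ from every start. Then
$$\|P^{2n}(v,\cdot)-p\|_{\rm tv}\le\theta/n+\sqrt{\theta/n}\qquad\text{for all } v \text{ and } n\ge 1.$$

*Proof.* The numbers $d_j:=P^j(o,o)/p_o-1$ are nonnegative and nonincreasing. Their sum over $j\ge0$ is the expected hitting time of $o$ from $p$; see [7, Chapter 10]. Hence $4\|P^n(o,\cdot)-p\|_{\rm tv}^2\le d_{2n}\le\theta/n$. From $v$, the chain fails to hit $o$ by time $n$ with probability at most $\theta/n$. The strong Markov property gives the claim. ∎

## 3 Hybrid and Ideal Slice Sampling

As in [13], we assume that $\|\varpi\|_\infty:=\sup\varpi\in(0,\infty]$ equals the essential supremum. Put $\mathsf T:=(0,\|\varpi\|_\infty)$ and $m(t):=\nu(\mathsf G(t))$.

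**Setting $\mathsf{HybridSlice}(\pi,\nu,(H_t))$.** For $t\in\mathsf T$, let $H_t$ be a $\nu_t$-invariant Markov kernel on $\mathsf G(t)$, jointly measurable in $(t,x)$. Define
$$H(x,A):=\frac1{\varpi(x)}\int_0^{\varpi(x)}H_t(x,A\cap\mathsf G(t))\,\mathrm dt .$$
We assume neither reversibility nor positivity of the $H_t$.

**Setting $\mathsf{Slice}(\pi,\nu)$.** The choice $H_t(x,\cdot)=\nu_t$ gives $U$, which is $\pi$-reversible and positive [13, Section 3.1].

**Setting $\mathsf{Metropolis}(\pi,\nu,Q)$.** For a $\nu$-reversible Markov kernel $Q$, the kernel $M$ proposes $y\sim Q(x,\cdot)$ and accepts with probability $\min\{1,\varpi(y)/\varpi(x)\}$. It equals $H$ when $H_t$ proposes from $Q$ and rejects outside $\mathsf G(t)$; see [5] and [13, Section 4.1].

Let $X\sim\pi$ and, given $X$, let $T$ be uniform on $(0,\varpi(X))$. With
$$a(t):=t\,m(t),$$
the density of $\log T$ is $u\mapsto a(e^u)$. We call this density the *profile* of the target. If $\nu$ is the Lebesgue measure on a convex set and $\varpi$ is log-concave, then $\{(x,u):\log\varpi(x)>u\}$ is convex. The profile is then log-concave by Prékopa's theorem [14].

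### 3.1 Comparison results for mixing times

**Theorem 3.** Let $W\in[1,\infty]$, and let $H$ be a Hybrid Slice Sampler with $n:=\tau_{128W}(H)<\infty$. If $H$ is a Metropolis kernel, put $\Lambda:=n$. Otherwise assume $W<\infty$ and put $\Lambda:=n\log(2+n^{-1}\log W)$.

1. For every target, $\tau_W(U)\lesssim \Lambda\,n/\log(1+n)$.
2. If the profile is unimodal, then $\tau_W(U)\lesssim\Lambda\sqrt n$.
3. If the profile is log-concave, then $\tau_W(U)\lesssim\Lambda+n\log(1+n)$.

Taking $W=\infty$ gives the upper bounds of the introduction.

**Corollary 4.** In the setting $\mathsf{Metropolis}(\pi,\nu,Q)$, let $n=\tau(M)<\infty$. In the three cases of Theorem 3 we have, respectively,
$$\tau(U)\lesssim\frac{n^2}{\log(1+n)},\qquad\tau(U)\lesssim n^{3/2},\qquad\tau(U)\lesssim n\log(1+n).$$

In particular, $\tau(M)\gtrsim\sqrt{\tau(U)\log\tau(U)}$ for every target and every symmetric proposal. None of the three bounds can be improved, even among kernels that $U$ dominates.

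**Theorem 5.** In each of the three cases there is a sequence of targets, with $\nu$ the Lebesgue measure, and of positive $\nu$-reversible proposals, such that $\tau(M)\to\infty$ and the bound of Corollary 4 holds with $\asymp$. In the first two cases $\mathsf G$ is a bounded interval. In the third, $\pi$ is the standard Gaussian restricted to $\{x\in\mathbb R^d:|x|<2\sqrt d\}$, and
$$\tau(M)\asymp d,\qquad\tau(U)\asymp d\log d .$$

**Remark 6.** For general $H$ the dependence on $W$ is necessary. Section 4.4 gives positive reversible $H_t$ with $\tau(H)\le2$ and $\tau_W(U)\asymp\log\log W$ as $W\to\infty$. We do not claim that Theorem 3 is sharp for every pair $(n,W)$.

### 3.2 Proof of Theorem 3

We bound $\tau_W(U)$ by a one-dimensional integral, and then show that fast mixing of $H$ constrains the integrand. For $t>0$, let
$$S(t):=\pi(\mathsf G(t)),\qquad F(t):=\int_0^tm(s)\,\mathrm ds=\nu(\min\{\varpi,t\}),\qquad\bar F:=1-F,$$
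so that
$$F=1-S+a,\qquad\bar F=S-a.\tag{1}$$

Let $t_*:=\inf\{t:S(t)\le1/2\}$. Both $\{\varpi\le t_*\}$ and $\{\varpi\ge t_*\}$ have $\pi$-measure at least $1/2$. Put $q:=\min\{S,1-S\}$, which equals $1-S$ below $t_*$ and $S$ above it. For $t\in\mathsf T$ and $\eta\ge0$, define
$$\ell(t):=\frac{q(t)}{a(t)},\qquad R(t):=\Big|\int_{t_*}^t\frac{\mathrm ds}{s\,a(s)}\Big|,\qquad I(\eta):=\int_{\{q>\eta\}}\ell(t)\,\frac{\mathrm dt}t .$$
The function $m$ is bounded away from zero strictly between $t$ and $t_*$, so $R(t)<\infty$.

**Lemma 7.** Let $\kappa$ be bounded and measurable, and let $f(s):=s^{-1}\int_0^s\kappa$. Then $\mathbb E[\kappa(T)\mid X]=f(\varpi(X))$ and
$$\mathbb E\big[(\kappa(T)-f(\varpi(X)))^2\big]=\mathcal D(f):=\int_{\mathsf T}f'(t)^2\,t\,a(t)\,\mathrm dt .$$

*Proof.* The first claim is immediate. Almost everywhere, $sf'=\kappa-f$ and $(sf^2)'=\kappa^2-(sf')^2$. Therefore
$$\int_0^r(\kappa(s)-f(r))^2\,\mathrm ds=\int_0^r\kappa^2-rf(r)^2=\int_0^r(sf'(s))^2\,\mathrm ds .$$
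Put $r=\varpi(x)$ and integrate w.r.t. $\nu$. ∎

The next estimate is proved in the appendix.

**Proposition 8.** For $W\in[1,\infty]$ we have $\tau_W(U)\lesssim1+I(1/(64W))$. Moreover, $I(0)\le4\tau(U)$.

For the rest of this section, $W,n,\Lambda$ are as in Theorem 3 and $\eta:=1/(64W)$.

**Proposition 9.** Let $t\ne t_*$ satisfy $q(t)>\eta/2$. Put $u:=|\log(t/t_*)|$. Put $\omega:=S(t)$ if $t>t_*$, and $\omega:=F(t)$ if $t<t_*$. Then the following hold.

- **(a)** $q(t)R(t)\le16n$.
- **(b)** If $t>t_*$, then $u\le4n$.
- **(c)** For all $\alpha\in(0,1)$, $\ \alpha u\le\log(16/\omega)-n\log(1-\alpha^2)$.
- **(d)** If $t<t_*$ and $H$ is a Metropolis kernel, then $F(t)/t\le2^{n+2}F(t_*)/t_*$.

*Proof.* If $t>t_*$, let $A:=\{\varpi>t\}$ and $B:=\{\varpi\le t_*\}$. If $t<t_*$, let $A:=\{\varpi\le t\}$ and $B:=\{\varpi\ge t_*\}$. Then $\pi(A)=q(t)$, and
$$\mu H^n(B)\ge1/4\quad\text{for every $128W$-warm }\mu.\tag{2}$$
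In particular, (2) applies to $\mu=\pi(\cdot\mid A)$.

(a) Let $f(s):=R(s)/R(t)$ between $t_*$ and $t$, extended continuously by constants. Then $f\circ\varpi$ equals $1$ on $A$ and $0$ on $B$, and $\mathcal D(f)=1/R(t)$. The function $\kappa:=(sf)'$ is bounded.

Run the chain from $X_0\sim\pi$, and let $T_j$ be the height used in the step from $X_{j-1}$ to $X_j$. By invariance of the $H_t$, both $(X_{j-1},T_j)$ and $(X_j,T_j)$ have the law of $(X,T)$. Set
$$\xi_j:=\kappa(T_j)-f(\varpi(X_{j-1})),\qquad\zeta_j:=\kappa(T_j)-f(\varpi(X_j)).$$
The $\xi_j$ are martingale differences, hence orthogonal. The $\zeta_j$ are also orthogonal: we have $\mathbb E[\zeta_j\mid X_j]=0$, and given $X_j$ the later steps are independent of $T_j$. By Lemma 7, each of these variables has second moment $\mathcal D(f)$. Hence, by (2),
$$\frac{q(t)}4\le\mathbb E\big[(f(\varpi(X_n))-f(\varpi(X_0)))^2\big]=\mathbb E\Big[\Big(\sum_{j=1}^n\xi_j-\sum_{j=1}^n\zeta_j\Big)^2\Big]\le\frac{4n}{R(t)} .$$

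(b) We have $\log\varpi(X_j)\ge\log T_j=\log\varpi(X_{j-1})-E_j$, where the $E_j$ are standard exponential. Starting in $A$, reaching $B$ at time $n$ requires $\sum_{j\le n}E_j\ge u$. Markov's inequality and (2) give $1/4\le n/u$.

(c) Let $\gamma\in(-1,1)$ and let $\phi$ be bounded. By the Cauchy–Schwarz and Jensen inequalities,
$$(H\phi(x))^2\le\frac{\varpi(x)^{-1-\gamma}}{1-\gamma}\int_0^{\varpi(x)}s^\gamma H_s(\phi^2)(x)\,\mathrm ds .$$
Multiply by $\varpi(x)^{1+\gamma}$, integrate w.r.t. $\nu$, and use the invariance of $H_s$. This yields
$$\pi\big((H\phi)^2\varpi^\gamma\big)\le\frac1{1-\gamma}\int_{\mathsf T}s^\gamma\int_{\mathsf G(s)}\phi^2\,\mathrm d\nu\,\mathrm ds=\frac{\pi(\phi^2\varpi^\gamma)}{1-\gamma^2}.\tag{3}$$

If $t>t_*$, take $\gamma:=\alpha$ and $h:=\mathbf 1_A/\omega$. If $t<t_*$, take $\gamma:=-\alpha$ and $h:=\min\{1,t/\varpi\}/\omega$. In both cases $h\pi$ is a $128W$-warm probability measure, since $\omega\ge q(t)$. Moreover $h\varpi^{-\gamma}\le t^{-\gamma}/\omega$ everywhere, and $\varpi^\gamma\le t_*^\gamma$ on $B$. By (2), Cauchy–Schwarz and (3),
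$$\frac1{16}\le\pi(h^2\varpi^{-\gamma})\;\pi\big((H^n\mathbf 1_B)^2\varpi^\gamma\big)\le\frac{e^{-\alpha u}}{\omega\,(1-\alpha^2)^n}.$$

(d) If $\mu\le c\nu$, then $\mu M\le\mu Q+\mu\le2c\nu$. The measure $h\pi$ from (c) satisfies $h\pi\le(t/F(t))\,\nu$. Also $t_*\nu(B)\le F(t_*)$. So (2) gives
$$\frac14\le2^n\,\frac{t}{F(t)}\,\frac{F(t_*)}{t_*}.\qquad∎$$

Parts (b)–(d) limit the range of heights, measured by $\lambda(\mathrm dt):=\min\{1,\ell(t)\}\,\mathrm dt/t$.

**Lemma 10.** We have $\lambda(\{q>\eta\})\lesssim\Lambda$.

*Proof.* By (b), the part of $\{q>\eta\}$ above $t_*$ has $\lambda$-measure at most $4n$. Below $t_*$, (1) gives
$$-t\,\frac{\mathrm d}{\mathrm dt}\log\frac{F(t)}t=1-\frac aF=\frac\ell{1+\ell}\ge\frac12\min\{1,\ell\}.$$
So for $t<t_*$ with $q(t)>\eta$,
$$\tfrac12\lambda((t,t_*))\le\log\frac{F(t)/t}{F(t_*)/t_*}.$$
For a Metropolis kernel, (d) bounds the right-hand side by $(n+2)\log2$.

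In general, $F(t_*)\ge1/2$, so the right-hand side is at most $u-J+\log2$, where $J:=-\log F(t)\le\log(128W)$. Apply (c) with $\alpha=1-\theta$ and $\theta:=\min\{1/2,\,n/\log(128W)\}$. Since $1-\alpha^2\ge\theta$,
$$\alpha(u-J)\le\theta J+\log16+n\log(1/\theta)\lesssim\Lambda .$$
As $\alpha\ge1/2$, the claim follows. ∎

*Proof of Theorem 3.* By Proposition 8, it suffices to bound $I(\eta)$. Let $\Phi:=F$ below $t_*$ and $\Phi:=\bar F$ above $t_*$. Then $|t(\log\Phi)'|=a/\Phi$, and by (1),
$$\ell\ge2\quad\Longrightarrow\quad q/2\le\Phi\le3q/2\ \text{ and }\ a/\Phi\le2/\ell.\tag{4}$$

*Case 1.* The function $t\,\ell(t)$ is nondecreasing on each side of $t_*$. Below $t_*$ it equals $(1-S(t))/m(t)$, and above $t_*$ it equals the conditional mean $\nu_t(\varpi)$. Consequently a large value of $\ell$ persists over a long interval.

Put $\delta:=\frac14\log(1+n)$ and $\Theta:=2e^{2\delta}=2\sqrt{1+n}$. Fix a compact interval $Z\subseteq\{q>\eta\}$ not containing $t_*$. For as long as the sets involved are nonempty, define
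$$s_1:=\inf\{t\in Z:\ell(t)>\Theta\},\qquad s_{i+1}:=\inf\{t\in Z:t\ge e^\delta s_i,\ \ell(t)>\Theta\}.$$
The intervals $Z_i:=Z\cap(s_i,e^\delta s_i)$ are disjoint. By the monotonicity above, $\ell\ge\Theta e^{-\delta}=2e^\delta$ on each of them. All but the last have $\lambda$-measure $\delta$, so by Lemma 10 their number is $\lesssim1+\Lambda/\delta$.

By (4), $\log\Phi$ varies by at most $\delta e^{-\delta}\le1$ on $Z_i$. Hence $q$ varies there by a factor of at most $3e$. Part (a) now gives
$$\int_{Z_i}\ell\,\frac{\mathrm dt}t=\int_{Z_i}\frac{q(t)\,\mathrm dt}{t\,a(t)}\le\sup_{Z_i}q\cdot\sup_{Z_i}R\le48e\,n .$$
Almost everywhere else on $Z$ we have $\ell\le\Theta\min\{1,\ell\}$. Thus
$$\int_Z\ell\,\frac{\mathrm dt}t\lesssim n\Big(1+\frac\Lambda\delta\Big)+\Theta\Lambda\lesssim\frac{\Lambda n}{\log(1+n)}.$$
Letting $Z$ exhaust $\{q>\eta\}$ on either side of $t_*$ proves the first claim.

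*Case 2.* Let $t$ satisfy $q(t)>\eta$ and $\ell:=\ell(t)\ge4$. Except possibly when $t$ is the mode, unimodality gives $a\le a(t)$ on one of the intervals $[te^{-\ell/4},t]$ and $[t,te^{\ell/4}]$. Call this interval $Z$. Since $S=\bar F+a$,
$$|S(s)-S(t)|\le a(t)(\ell/4+1)\le q(t)/2\qquad(s\in Z).$$
So $q\ge q(t)/2>\eta/2$ on $Z$. Also $\int_Z\mathrm ds/(s\,a(s))\ge\ell/(4a(t))$, so one endpoint $s$ of $Z$ has $R(s)\ge\ell/(8a(t))$. Part (a) at $s$ yields $\ell^2/16\le16n$. Hence
$$\ell\le16\sqrt n\quad\text{a.e. on }\{q>\eta\},\tag{5}$$
and $I(\eta)\le16\sqrt n\,\lambda(\{q>\eta\})\lesssim\Lambda\sqrt n$.

*Case 3.* A log-concave profile is unimodal, so (5) holds. Log-concavity also implies that $a/\bar F$ is nondecreasing and $a/F$ is nonincreasing on $\mathsf T$.

Let $t\ne t_*$ satisfy $q(t)>\eta$ and $8\le\ell:=\ell(t)\le16\sqrt n$. By (4) and this monotonicity, $a/\Phi\le2/\ell$ between $t_*$ and $t$. If $t<t_*$, we use $F(t_*)\ge1/2$. If $t>t_*$, then $a\le\bar F$ on $(0,t)$. This gives $1/2<S\le2\bar F$ on $(0,t_*)$, so $\bar F(t_*)\ge1/4$. In both cases,
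$$\log(1/\omega)\le\log(1/\Phi(t))\le\log4+2u/\ell .$$

Apply (c) with $\alpha=4/\ell\le1/2$, using $-\log(1-\alpha^2)\le2\alpha^2$. This gives
$$u\ell\le\ell^2\log8+16n\le550n .$$
So $u\le69n$ and $\ell\le\min\{16\sqrt n,550n/u\}$. The heights with $\ell<8$ contribute at most $8\lambda(\{q>\eta\})$ to $I(\eta)$. Therefore
$$I(\eta)\lesssim\Lambda+\int_0^{69n}\min\{\sqrt n,n/u\}\,\mathrm du\lesssim\Lambda+n\log(1+n).\qquad∎$$

## 4 Examples

This section proves Theorem 5 and Remark 6. For Theorem 5 it suffices to find, along a sequence $N\to\infty$, examples with $\tau(M)\lesssim N$ and with $\tau(U)\gtrsim N^2/\log N$, $N^{3/2}$ and $N\log N$, respectively. Corollary 4 then forces $\tau(M)\asymp N$ and gives the matching upper bound on $\tau(U)$.

### 4.1 Metropolis kernels from trees

Partition $\mathsf G$ into cells $C_v$ of mass $p_v:=\pi(C_v)>0$, indexed by a finite tree with root $o$. For $v\ne o$, give the edge from $v$ to its parent a weight $c_v>0$. Let $\bar p_v$ be the total mass of $v$ and its descendants. Define
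$$\Gamma:=\max_v\sum_{w}\frac{\bar p_w}{c_w},$$
where $w$ runs over the vertices other than $o$ on the path from $o$ to $v$.

**Proposition 11.** Suppose that the weights of the edges at each vertex $v$ sum to at most $2p_v$. Suppose also that $\varpi(x)\le16\varpi(y)$ whenever $x$ and $y$ lie in equal or adjacent cells. Then there is a positive $\nu$-reversible proposal $Q$ with $\tau(M)\lesssim1+\Gamma$.

*Proof.* Let $\pi_v:=\pi(\cdot\mid C_v)$ and $\varepsilon:=1/96$, and write $c_{vw}$ for the weight of the edge $vw$. For $x\in C_v$, set
$$M_0(x,\cdot):=\varepsilon\Big(\pi_v+\sum_{w\sim v}\frac{c_{vw}}{p_v}\pi_w\Big),\qquad Q_0(x,\mathrm dy):=\max\Big\{1,\frac{\varpi(x)}{\varpi(y)}\Big\}M_0(x,\mathrm dy).$$
The measure $\pi(\mathrm dx)M_0(x,\mathrm dy)$ is symmetric. Dividing it by $\min\{\varpi(x),\varpi(y)\}$ gives $\nu(\mathrm dx)Q_0(x,\mathrm dy)$, which is therefore symmetric too. Also $Q_0(x,\mathsf G)\le48\varepsilon=1/2$.

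Complete $Q_0$ to a Markov kernel $Q$ by holding at $x$. Then $Q$ is $\nu$-reversible and holds with probability at least $1/2$, so it is positive. The resulting kernel $M$ is $M_0$ completed by holding.

Under $M$, the cell index is a Markov chain $P$ with $P(v,w)=\varepsilon c_{vw}/p_v$ for $w\sim v$. Once a move from $M_0$ has occurred, the state has law $\pi_w$ given that its cell is $C_w$. Hence, for $x\in C_v$,
$$\|M^j(x,\cdot)-\pi\|_{\rm tv}\le(1-\varepsilon)^j+\|P^j(v,\cdot)-p\|_{\rm tv}.$$
By the standard formula for reversible chains on trees, the expected time to pass from $v$ to its parent is $\bar p_v/(\varepsilon c_v)$. Apply Lemma 2 with $\theta=\Gamma/\varepsilon$. ∎

### 4.2 Targets with many traps

Fix integers $L\ge2$, $K\ge1$ and $b\in\{1,2\}$. The tree consists of a root at depth $0$ and $K$ paths attached to it, which we call *legs*. Leg $i$ has a vertex $(i,j)$ at each depth $j=1,\dots,(i+1)L$. Up to a common normalizing factor, the masses are
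$$p_o=4,\qquad p_{i,j}=\begin{cases}2^{-i-j},&j\le iL,\\2^{-i-iL}\,b^{\,j-iL},&iL<j\le(i+1)L.\end{cases}$$
The last $L$ vertices of each leg form a trap. The legs have total unnormalized mass at most $3$, so the root carries more than half of the mass.

Let $C_v:=\{v\}\times[0,1)$, and let $\pi$ be uniform on $C_v$ with mass $p_v$. Set
$$\varpi(v,y):=4^{\operatorname{depth}(v)+y},\qquad\nu:=\varpi^{-1}\pi .$$
Parametrizing each cell by $\nu$-measure and placing the cells side by side identifies $(\mathsf G,\nu)$ with a bounded interval carrying the Lebesgue measure.

*The Metropolis chain has to escape only one trap.* Give each edge the smaller of the masses of its endpoints as its weight. Then Proposition 11 applies, and $c_v\ge p_v/2$. With $\beta:=\sum_{r=1}^Lb^r$,
$$\frac{\bar p_{i,j}}{p_{i,j}}\le2+2^{j-iL}\beta\quad(j\le iL),\qquad\frac{\bar p_{i,j}}{p_{i,j}}=\sum_{r=0}^{(i+1)L-j}b^r\quad(j>iL).$$
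Summing over $j$ gives
$$\tau(M)\lesssim KL+2^L\quad(b=2),\qquad\tau(M)\lesssim KL+L^2\quad(b=1).\tag{6}$$

*The ideal sampler is delayed by every trap.* For $t\ge4$ the slice $\mathsf G(t)$ misses the root cell, so $q(t)=S(t)$. Only legs $i'\ge i$ reach a depth $j>iL$, and for these $p_{i',j}\le2^{i-i'}b^{j-iL}p_{i,iL}$. So the total mass at such a depth is at most $2b^{j-iL}p_{i,iL}$. Since $a(t)=\int_{\mathsf G(t)}(t/\varpi)\,\mathrm d\pi$, we obtain
$$a(t)\le2p_{i,iL}\sum_{j\ge k}4^{k+1-j}\,b^{j-iL}\qquad\text{for }t\in[4^k,4^{k+1}),\ k>iL.\tag{7}$$

**Example 12 (arbitrary profile).** Take $b=2$, $N:=2^L$ and $K:=\lfloor N/L\rfloor$. By (6), $\tau(M)\lesssim N$.

For $k=iL+1$ and $t\in[4^k,4^{k+1})$, (7) gives $a(t)\le32p_{i,iL}$. On the other hand, $S(t)\ge p_{i,(i+1)L}=Np_{i,iL}$. So $\ell\ge N/32$ on $K$ disjoint intervals of logarithmic length $\log4$. By Proposition 8,
$$\tau(U)\gtrsim KN\gtrsim N^2/\log N .$$

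**Example 13 (unimodal profile).** Take $b=1$, $K:=L$ and $N:=L^2$. By (6), $\tau(M)\lesssim N$.

For $iL<k\le iL+L/2$ and $t\in[4^k,4^{k+1})$, (7) gives $a(t)\le11p_{i,iL}$, while $S(t)\ge Lp_{i,iL}/2$. So $\ell\ge L/22$ on $L\lfloor L/2\rfloor$ disjoint intervals of logarithmic length $\log4$. Hence
$$\tau(U)\gtrsim L^3=N^{3/2}.$$

It remains to check unimodality. The total mass at depth $j$ is nonincreasing in $j$, so $\log\varpi(X)$ has a density $\rho$ that vanishes on $(-\infty,0)$ and is nonincreasing on $[0,\infty)$. The profile is $a(e^u)=\int_0^\infty e^{-r}\rho(u+r)\,\mathrm dr$. It is increasing for $u\le0$ and nonincreasing for $u\ge0$.

### 4.3 The truncated standard Gaussian

Let $d$ be large, let $\mathsf G:=\{x\in\mathbb R^d:|x|<2\sqrt d\}$ carry the Lebesgue measure, and let $\varpi\propto e^{-V}$ with $V(x):=|x|^2/2$. Then $V(X)$ has density $\rho(v)\propto v^{d/2-1}e^{-v}$ on $(0,2d)$.

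*The ideal sampler.* Let $t$ be the value of $\varpi$ on $\{V=v\}$, where $v=d/2-y$ and $2\sqrt d\le y\le d/8$. Then $a(t)=(2v/d)\rho(v)\le\rho(v)$. Chebyshev's inequality for the Gamma distribution gives $S(t)\le1/2$. On $[v-y,v]$ we have $(\log\rho)'\le8y/d$, so
$$S(t)\ge\rho(v)\int_0^ye^{-8yr/d}\,\mathrm dr\ge\frac{d}{16y}\,\rho(v).$$
By Proposition 8,
$$\tau(U)\ge\frac14\int_{2\sqrt d}^{d/8}\frac d{16y}\,\mathrm dy\gtrsim d\log d .$$

*The shells.* Let $w_j:=\pi(j\le V<j+1)$ for $0\le j<2d$. This sequence is log-concave by [14]. Let $j_0$ be a maximizer, and take shell $j_0$ as the root cell. We treat the two sides of $j_0$ in the same way. On either side, put
$$\varphi(z):=\log(w_{j_0}/w_{j_0\pm z}),\qquad z=0,\dots,z_{\max},$$
where $z_{\max}<2d$ indexes the last shell. Then $\varphi$ is convex and nondecreasing, with $\varphi(0)=0$.

The mode of $\rho$ is $v_0=d/2-1$, and $\lfloor v_0\rfloor-1\le j_0\le\lceil v_0\rceil$. Since $(\log\rho)'\ge-1$, we have $w_{j_0}\ge w_{\lceil v_0\rceil}\ge e^{-2}\rho(v_0)$. Since $(\log\rho)''\le-1/(16d)$, we have $\rho(v)\le\rho(v_0)e^{-(v-v_0)^2/(32d)}$. Together these give
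$$\varphi(z)\ge\frac{(z-2)_+^2}{32d}-2 .$$
This has three consequences:

- $w_{j_0}\gtrsim d^{-1/2}$, because the $w_j$ sum to $1$.
- There is a first index $z_0$ with $\varphi(z_0)\ge2$, and $z_0\lesssim\sqrt d$.
- $z^2/\varphi(z)\lesssim d$ for all $z\ge z_0$.

*The tree.* The shells $z=1,\dots,z_0-1$ form a path from the root, which we call the trunk. We split the remaining shells into legs along which the mass decays geometrically.

Let $\sigma(y):=\varphi(y)/y$, which is nondecreasing, and put $\sigma(z_{\max}+1):=\infty$. For integers $z_0\le z\le y\le z_{\max}$, define
$$p_{y,z}:=w_{j_0}\int_{\sigma(y)}^{\sigma(y+1)}z\,e^{-sz}\,\mathrm ds .$$
Then $\sum_{y\ge z}p_{y,z}=w_{j_0}e^{-\varphi(z)}$, which is the mass of shell $z$. As $\pi$ has no atoms, we can partition shell $z$ into cells $(y,z)$ with these masses. Discard those $y$ with $\sigma(y)=\sigma(y+1)$. Leg $y$ is the path $(y,z_0),\dots,(y,y)$, attached to shell $z_0-1$. Since $\sigma(y)\ge\sigma(z_0)\ge2/z$,
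$$p_{y,z+1}\le(1+1/z)\,e^{-\sigma(y)}p_{y,z}\le e^{-\sigma(y)/2}p_{y,z}.\tag{8}$$

Take $c_v:=p_v$. The children of a vertex $v\neq o$ have total mass at most $p_v$, and those of the root have total mass at most $2p_o$. On equal or adjacent cells, $\varpi$ varies by a factor of at most $e^2$. So Proposition 11 applies.

The trunk contributes at most $z_0e^2/w_{j_0}\lesssim d$ to $\Gamma$. By (8), leg $y$ contributes at most
$$\frac y{1-e^{-\sigma(y)/2}}\le y+\frac{2y^2}{\varphi(y)}\lesssim d .$$
Hence $\tau(M)\lesssim d$, which completes the proof of Theorem 5. By Corollary 4, no symmetric proposal achieves a smaller order on this target.

### 4.4 A Hybrid Slice Sampler with unbounded advantage

Let $\mathsf G=(0,\infty)$ carry the Lebesgue measure, and let $\varpi(x)=e^{-x}$. Then $\mathsf G(t)=(0,r)$ with $r=\log(1/t)$. Take the lazy version of Neal's overrelaxed update [12],
$$H_t(x,\cdot):=\tfrac12\delta_x+\tfrac12\delta_{r-x}.$$
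This is an orthogonal projection on $\mathrm L^2(\nu_t)$, so $U$ dominates $H$ by [13]. For $t$ uniform on $(0,\varpi(x))$, the point $r-x$ is standard exponential. Therefore $H(x,\cdot)=\frac12\delta_x+\frac12\pi$, and $\tau(H)\le2$.

Under $U$, the next state is uniform on an interval $(0,r)$ with $r>x$. So $\log X_j\ge\log X_{j-1}-E_j$, where the $E_j$ are standard exponential. For $W>e$, start from $\pi$ conditioned on $(\log W,\infty)$, which is $W$-warm. Then $\mathbb P(X_j\le1)\le j/\log\log W$, while $\pi((0,1])>1/2$. Hence
$$\tau_W(U)\ge\tfrac14\log\log W,\qquad\tau(U)=\infty .$$
Theorem 3 gives the matching upper bound as $W\to\infty$. In particular, Corollary 4 does not follow from domination of Dirichlet forms alone.

## A Proof of Proposition 8

*A Poisson equation.* Let $|k|\le1$ and $\pi(k)=0$. Put $\hat k(t):=\int_{\mathsf G(t)}k\,\mathrm d\pi$, so that $|\hat k|\le q$. Assume that $\hat k(t)/(t\,a(t))$ is integrable on $\mathsf T$, and let
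$$g(s):=\int_0^s\frac{\hat k(t)}{t\,a(t)}\,\mathrm dt .$$
For $s\in\mathsf T$, two applications of Fubini's theorem give
$$\int_{\mathsf G(s)}g\circ\varpi\,\mathrm d\nu=m(s)g(s)+\int_s^\infty\frac{\hat k(t)}{t^2}\,\mathrm dt=m(s)g(s)+\frac{\hat k(s)}s-\int_{\mathsf G(s)}k\,\mathrm d\nu .$$
Thus $\nu_s(g\circ\varpi+k)=(sg(s))'$ almost everywhere. Averaging over $s\in(0,\varpi(x))$ gives $U(g\circ\varpi+k)=g\circ\varpi$. Hence, everywhere on $\mathsf G$ and for all $N\ge1$,
$$\sum_{j=1}^NU^jk=g\circ\varpi-U^N(g\circ\varpi).\tag{9}$$

For $\epsilon\in[0,1/2)$, let $J_\epsilon$ be the closed interval with endpoints $\inf\{t>0:1-S(t)>\epsilon\}$ and $\inf\{t>0:S(t)\le\epsilon\}$. Its interior lies in $\{q>\epsilon\}$, and $\pi(\varpi\notin J_\epsilon)\le2\epsilon$.

*The upper bound.* Let $\eta:=1/(64W)$ and assume $I:=I(\eta)<\infty$. Put $E:=\{\varpi\in J_\eta\}$ and $C:=\{\varpi\in J_{1/64}\}\subseteq E$. Take
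$$k:=\mathbf 1_{E\setminus C}-\frac{\pi(E\setminus C)}{\pi(C)}\mathbf 1_C ,$$
where the ratio is at most $1/31$. Then $\hat k$ vanishes outside $J_\eta$, so $\operatorname{osc}g\le I$.

Let $\mu$ be $W$-warm. By (9), some $j\in\{1,\dots,N\}$ satisfies $\mu U^j(k)\le I/N$. If $W<\infty$, then $\mu U^j(E^c)\le2\eta W=1/32$. If $W=\infty$, then $\mu U^j(E^c)=0$, because $\mu U^j\ll\pi$. In either case,
$$\mu U^j(C^c)\le2/31+I/N .$$

Now fix $A\in\mathcal G$, and let $h:=U^{N-1}\mathbf 1_A$ and $\kappa(t):=\nu_t(h)$. With $f$ as in Lemma 7, we have $U^N\mathbf 1_A=f\circ\varpi$. Since $U$ has spectrum in $[0,1]$, that lemma gives
$$\mathcal D(f)=\langle h,Uh\rangle_\pi-\|Uh\|_\pi^2=\langle\mathbf 1_A,U^{2N-1}(\mathrm{Id}-U)\mathbf 1_A\rangle_\pi\le\frac1{2N}.$$
Moreover $\int_{J_{1/64}}\mathrm dt/(t\,a(t))\le64I$. By Cauchy–Schwarz, $U^N\mathbf 1_A$ varies by at most $\sqrt{32I/N}$ on $C$. Therefore
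$$|\mu U^{j+N}(A)-\pi(A)|\le\sqrt{32I/N}+\mu U^j(C^c)+\pi(C^c).$$
This is less than $1/4$ for $N=\lceil3200(1+I)\rceil$. The distance to $\pi$ is nonincreasing in time, so $\tau_W(U)\le2N$.

*The lower bound.* Assume $N:=\tau(U)<\infty$ and fix $\epsilon\in(0,1/2)$. Let $\psi$ be the quantile function of $\varpi(X)$, and let $Y$ be uniform on $(0,1)$. Define
$$k(x):=\mathbb E\big[\operatorname{sign}(Y-\tfrac12)\,\mathbf 1_{(\epsilon,1-\epsilon)}(Y)\ \big|\ \psi(Y)=\varpi(x)\big].$$
Almost surely $\{\psi(Y)>t\}=\{Y>1-S(t)\}$, so $\hat k=(q-\epsilon)_+$.

Write $J_\epsilon=[t_1,t_2]\subset(0,\infty)$. Both $\{\varpi\le t_1\}$ and $\{\varpi\ge t_2\}$ have $\pi$-measure at least $\epsilon$. Hence $m$ is bounded away from zero on $[t_1,t_2)$, the function $g$ is bounded, and
$$\operatorname{osc}(g\circ\varpi)=\int_{\mathsf T}\frac{(q(t)-\epsilon)_+}{t\,a(t)}\,\mathrm dt .$$
By the choice of $N$, the operator $U^N$ at least halves oscillations. So (9) gives
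$$\operatorname{osc}(g\circ\varpi)\le2N+\tfrac12\operatorname{osc}(g\circ\varpi).$$
Letting $\epsilon\downarrow0$ yields $I(0)\le4N$. ∎
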